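\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\W}{\mathcal{W}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\cg}{\mathbf{cg}}

\begin{document}

\title{Cuts, Labels and Margins: the Query Complexity of Active Learning with Cutting Planes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A learner knows a pool of $N$ points in $\R^d$ and must find a linear classifier that agrees with their hidden labels, which have margin $\gamma$. It may ask for any label, and it may submit any classifier to a cutting-plane oracle. We prove that, for all $d$, $N$ and $\gamma$, the optimal worst-case number of queries is of order
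$\min\{N,\ d\log(1+1/(d\gamma^2)),\ d^2\log N/\log d\}$.
The lower bound holds for randomized learners, and it exceeds the information-theoretic bound $d\log N$ by a factor of up to $d/\log d$. In particular, the center of gravity method, which ignores the pool and asks for no label, is already optimal on pools of $O(d^2)$ points, down to margins exponentially small in $d$. We also show that this method can run with only $8d$ stored examples, and that cutting planes alone need $\Omega(d^2/\log d)$ steps on Boolean inputs with at most three ones.
\end{abstract}

\section{Introduction}

We determine how fast a linear classifier can be learned from cutting planes and label requests together. Louche and Ralaivola~\cite{LR15} proposed to treat cutting-plane methods as learning algorithms. In their framework the cuts form a compression set, the center of gravity is the query point of choice, and access to the unlabeled data turns the method into an active learner. Their guarantees are upper bounds, stated in terms of the margin or of the volume of the version space. This leaves a basic question open: how much can be gained over the center of gravity by looking at the data and choosing which labels to buy?

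The setting is the following. A \emph{pool} is a set $X=\{x_1,\dots,x_N\}$ of nonzero vectors of $\R^d$. Its hidden labels $y_n\in\{-1,+1\}$ define the version space
\begin{equation}
\W\doteq\{w\in\R^d:\ y_n\ip{w}{x_n}>0,\ n\in[N]\}.
\end{equation}
The labeling has \emph{margin} $\gamma$ if some $w^*\neq0$ satisfies $y_n\ip{w^*}{x_n}\ge\gamma\|w^*\|\|x_n\|$ for all $n$. The task is to output a point of $\W$. Writing $Q(d,N,\gamma)$ for the number of queries that this takes on the worst pool, we prove
\begin{equation}\label{eq:main}
Q\asymp\min\Big\{N,\ d\log\Big(1+\frac1{d\gamma^2}\Big),\ \frac{d^2\log N}{\log d}\Big\}
\end{equation}
with absolute constants. Logarithms are to base $2$, except for $\ln$.

One might have expected much less. A pool has at most $N^d$ linear labelings, so $d\log N$ bits describe the answer. Yet~\eqref{eq:main} shows that on some pools of $d^2$ points every algorithm needs $\Omega(d^2)$ queries. Nothing then beats labeling the whole pool by more than a constant factor, although $O(d\log d)$ bits would suffice. More generally, as long as the second term of~\eqref{eq:main} is the smallest, knowing the pool and asking for labels improve on the center of gravity method only by a constant in the worst case.

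The main contribution is the lower bound. It rests on a pool where a single set of $O(d)$ coordinates carries a long sequence of searches, one per scale. Each search has $\Theta(d)$ candidates, and a query of either kind rules out only one of them.

\subsection{Related Works}

In the language of Angluin~\cite{Ang88}, our model is exact learning with membership queries and proper equivalence queries. Maass and Tur\'an~\cite{MT94} brought cutting-plane methods to this model, for threshold functions on grids. To our knowledge, the earlier lower bounds for halfspaces with equivalence queries are at most of order $d\log N$. The same is true of the classical lower bound for localization~\cite{NY83}, which bisects the coordinates in turn: to force $k$ cuts per coordinate on a pool fixed in advance, it needs about $d2^k$ points. For $k\le d$, ours needs $O(dk)$.

On the side of upper bounds, the rates $1/\gamma^2$ of the Perceptron~\cite{Nov62} and $d\log(1/\gamma)$ of the center of gravity~\cite{Lev65,New65,GNT04} are classical, and the second term of~\eqref{eq:main} interpolates between them. The third term comes from the certificate method of Heged\"us~\cite{Heg95} and Hellerstein et al.~\cite{HPRW96}, combined with Helly's theorem. Bounds of this type multiply a Helly number by an information term. Such products are known to be needed for some classes and not for others (see~\cite{HLM21}). We show that the product is needed for halfspaces. A gap of the same shape, between $d\log N$ and $d^2\log N$, appears in the study of communication by Braverman et al.~\cite{BKMS19}, whose model is different from ours.

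Neighboring models behave very differently. Labels alone may require $N$ queries in the plane~\cite{Das04}; see~\cite{BLMSS25} for positive results under structural assumptions. The Halving algorithm needs only $d\log N$ counterexamples, but its hypotheses are not linear~\cite{Lit88}. Uniformly random counterexamples give the same order with linear hypotheses~\cite{AD20}. Finally, $O(d\log^2d\log N)$ labels suffice if points outside the pool may be queried~\cite{HKLM20}.

Our rule for discarding examples follows the idea of Vaidya~\cite{Vai96}, who keeps $O(d)$ cuts for the volumetric center by dropping those of small leverage. We obtain the corresponding statement for the center of gravity.

\subsection{Outline}

Section~\ref{sec:background} defines the model and lists the classical facts that we use. Section~\ref{sec:results} states the main theorem, gives the algorithms and the lower bounds, and then treats Boolean inputs. The construction of the hard pool is carried out in the Appendix.

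\section{Background}\label{sec:background}

\subsection{Localization with Cuts and Labels}

The learner knows $X$ and $\gamma$, and it may ask two kinds of queries.
\begin{itemize}
\item A \emph{label query} names an index $n$ and receives $y_n$.
\item A \emph{cut query} names a vector $w\in\R^d$. The oracle accepts if $w\in\W$. Otherwise it returns a pair $(n,y_n)$ of its choice with $y_n\ip{w}{x_n}\le0$.
\end{itemize}
These are the two kinds of interaction used by the passive and active algorithms of~\cite{LR15}.

\begin{definition}
$Q(d,N,\gamma)$ is the least integer $Q$ with the following property. For every pool of at most $N$ points in $\R^d$, some randomized algorithm makes at most $Q$ queries and outputs a point of $\W$ with probability at least $2/3$, for every labeling of margin $\gamma$ and every oracle.
\end{definition}

Computation is free. Our algorithms are deterministic. In our lower bounds the labeling is fixed in advance, and the answer of the oracle depends only on the labeling and on the current query.

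\subsection{Centers of Gravity and Other Tools}

Let $g$ be the standard Gaussian measure on $\R^d$. For a finite set $S$ of unit vectors, put
\[
\C(S)\doteq\{w:\ \ip{a}{w}>0\ \text{for all }a\in S\}.
\]
When this cone is not empty, let $\cg(S)$ be the mean of $g$ conditioned on it. This point lies in $\C(S)$. It is a positive multiple of the center of gravity of the part of $\C(S)$ inside the unit ball, so it defines the same classifier as the Bayes point~\cite{HGC01}.

We use the following published facts.
\begin{itemize}
\item[(F1)] Marginals of log-concave functions are log-concave~\cite{Pre73}.
\item[(F2)] A closed halfspace that contains the mean of a log-concave probability density has probability at least $1/e$ \cite[Lemma 5.12]{LV07}. This extends Gr\"unbaum's theorem~\cite{Gru60}.
\item[(F3)] The Gaussian measure of a finite intersection of slabs, each symmetric about $0$, is at least the product of their measures~\cite{Sid67}.
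\item[(F4)] If finitely many convex subsets of $\R^d$ have no common point, then some $d+1$ or fewer of them have none (Helly's theorem).
\item[(F5)] A pool of at most $N$ points, $N\ge2$, has at most $N^d$ labelings with $\W\ne\emptyset$~\cite{Cov65}.
\end{itemize}

\section{Results}\label{sec:results}

Throughout this section,
\[
\lambda\doteq\log\Big(1+\frac1{d\gamma^2}\Big),\quad
M\doteq\min\Big\{N,\ d\lambda,\ \frac{d^2\log N}{\log d}\Big\}.
\]

\begin{theorem}[Query complexity]\label{th:main}
There are absolute constants $c,C>0$ such that, for all $d\ge2$, $N\ge2$ and $\gamma\in(0,1]$,
\[
cM\le Q(d,N,\gamma)\le CM .
\]
\end{theorem}

We first give the algorithms, then the lower bounds, and we assemble them in Section~\ref{sec:assemble}.

\subsection{A Center of Gravity Method that Keeps $8d$ Examples}

The plain center of gravity method stores all of its cuts, so its compression set grows as the margin shrinks. The next lemma shows that only $O(d)$ cuts matter at any one time.

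\begin{lemma}\label{lem:delete}
If $\C(S)\neq\emptyset$, then
\[
\sum_{a\in S}\Big(1-\frac{g(\C(S))}{g(\C(S\setminus\{a\}))}\Big)\le2\|\cg(S)\|^2\le2d .
\]
\end{lemma}

\begin{proof}
Write $A=g(\C(S))$ and $\bar w=\cg(S)$. For $a\in S$, let $f_a(t)$ be the integral of the Gaussian density over the section of $\C(S\setminus\{a\})$ by the hyperplane $\ip{a}{w}=t$. It is log-concave by (F1), and
\[
\int_0^\infty f_a=A,\qquad\int_0^\infty tf_a(t)\,dt=A\ip{a}{\bar w}.
\]
The divergence theorem gives $A\bar w=\sum_af_a(0)\,a$. Hence
\begin{equation}\label{eq:div}
\sum_{a\in S}\frac{f_a(0)\ip{a}{\bar w}}{A}=\|\bar w\|^2\le d .
\end{equation}
The inequality holds because conditioning on a cone does not change the law of $\|w\|$.

Fix $a$ and let $B=\int_{-\infty}^0f_a$. The term of the lemma indexed by $a$ is $B/(A+B)$. We show that it is at most twice the corresponding term of~\eqref{eq:div}. This is clear if $B=0$, so let $B>0$.

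For $s\le0\le t$, log-concavity gives $f_a(s)f_a(t)\le f_a(0)f_a(s+t)$. Integrating over $s\le0$ shows that $f_a\le L\doteq f_a(0)(A+B)/B$ on $[0,\infty)$. A function on $[0,\infty)$ with values in $[0,L]$ and integral $A$ has first moment at least $A^2/(2L)$. Thus $\ip{a}{\bar w}\ge A/(2L)$, which is the required bound.
\end{proof}

\begin{algorithm}[t]
\caption{Center of gravity method with deletions.}\label{alg:cg}
\begin{algorithmic}[1]
\State $S\leftarrow\emptyset$
\While{the cut query $\cg(S)$ returns a pair $(n,y_n)$}
\State $S\leftarrow S\cup\{y_nx_n/\|x_n\|\}$
\While{$\exists a\in S:\ g(\C(S\setminus\{a\}))<\frac43\,g(\C(S))$}
\State $S\leftarrow S\setminus\{a\}$
\EndWhile
\EndWhile
\State \Return $\cg(S)$
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:cg}
Algorithm~\ref{alg:cg} stops after at most $15\,d\lambda$ cuts. Each of its query points, including the output, is the center of gravity defined by at most $8d$ examples. It is therefore a sample compression scheme~\cite{FW95} of size $8d$, whatever the margin.
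\end{proposition}

\begin{proof}
When a query is made, every term of the sum in Lemma~\ref{lem:delete} is at least $1/4$. Hence $|S|\le8d$.

Consider $\Psi\doteq(4/3)^{|S|}g(\C(S))$, which starts at $1$. A deletion decreases $\Psi$. By (F2), a cut multiplies it by at most $\frac43(1-\frac1e)<0.85$.

To bound $\Psi$ from below, take $\|w^*\|=1$ and set
\begin{gather*}
\sigma=\min\{1,\gamma\sqrt d\},\qquad v_0=(2\sigma/\gamma)\,w^*,\\
V=\{v:\ |\ip av|<2\ \text{for all }a\in S\}.
\end{gather*}
The margin condition gives $v_0+\sigma V\subseteq\C(S)$. Since $V=-V$ and $\sigma\le1$, averaging the density over $v$ and $-v$ gives
\[
g(v_0+\sigma V)\ge\sigma^de^{-\|v_0\|^2/2}g(V).
\]
By (F3), $g(V)\ge0.95^{|S|}$. It follows that $\Psi\ge\sigma^de^{-2\sigma^2/\gamma^2}$, so the number $T$ of cuts satisfies
\[
0.16\,T\le d\ln(1/\sigma)+2\sigma^2/\gamma^2 .
\]
If $d\gamma^2\ge1$, the right side is $2/\gamma^2\le2d\lambda$, because $\log(1+x)\ge x$ on $[0,1]$. Otherwise $\lambda\ge1$, and the right side is at most $\frac{\ln2}{2}d\lambda+2d\le2.35\,d\lambda$.
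\end{proof}

\subsection{A Margin-Free Active Procedure}

The next bound follows the method of~\cite{Heg95,HPRW96}. We include its short proof.

\begin{proposition}\label{prop:helly}
A deterministic algorithm finds a point of any nonempty version space with at most $1+2d(d+1)\ln N/\ln(d+1)$ queries.
\end{proposition}

\begin{proof}
Let $\mathcal V$ be the set of linear labelings that agree with the answers so far, and let $p=(d+1)^{-1/2}$. Call a pair $(n,y)$ \emph{likely} if more than a fraction $1-p$ of $\mathcal V$ gives $x_n$ the label $y$. Consider the open halfspaces $\{w:y\ip{w}{x_n}>0\}$ of the likely pairs.

If they have a common point, submit it as a cut query. Either it is accepted, or the returned pair is not likely and $|\mathcal V|$ is multiplied by at most $1-p$.

Otherwise, (F4) gives at most $d+1$ of them with no common point. Ask for their labels. At least one likely pair is contradicted, so $|\mathcal V|$ is multiplied by at most $p$.

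In both cases $\ln|\mathcal V|$ drops by at least $\ln(d+1)/(2(d+1))$ per query. We stop upon acceptance or when $|\mathcal V|=1$, and (F5) gives the bound.
\end{proof}

\subsection{Pools on Which Cuts and Labels Are Both Slow}

Our lower bounds reduce learning to a guessing game. Let $\Pi$ be a set of maps from a set of $\nu$ positions to $[m]$. A \emph{test} is a question ``$\pi(t)=j$?'' about a hidden $\pi\in\Pi$. It \emph{succeeds} if the answer is yes and \emph{fails} otherwise.

\begin{lemma}\label{lem:guess}
Let $m\ge20$, $\nu\ge2$ and $|\Pi|\ge(m/e)^\nu$. Suppose that each $\pi\in\Pi$ defines a labeling of a fixed pool. Suppose also that a deterministic procedure, which accesses $\pi$ only through tests, answers the queries correctly and
\begin{enumerate}
\item makes at most one failed test per query;
\item accepts only after a successful test at every position.
\end{enumerate}
Then an algorithm that is correct with probability $2/3$ for every $\pi$ needs more than $\nu m/20-1$ queries.
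\end{lemma}

\begin{proof}
Suppose that it makes at most $Q\le\nu m/20-1$ queries. By averaging, fix its random choices so that it is correct for at least two thirds of $\Pi$. Submit its output as one more cut query.

For a map $\pi$ on which it is correct, record the outcomes of the tests up to the last new success, omitting repeated tests. The record has $\nu$ successes and at most $Q+1$ failures. Each new test is determined by the earlier outcomes, so the record determines $\pi$. The number of possible records is at most
\[
\binom{Q+1+\nu}{\nu}\le\Big(\frac{em}{10}\Big)^{\nu}\le\Big(\frac{e^2}{10}\Big)^{\nu}|\Pi|<\frac23|\Pi|,
\]
which is a contradiction.
\end{proof}

The following theorem is the core of the paper.

\begin{theorem}[Hard pools]\label{th:pool}
Let $m\ge20$, $R\ge1$ and $q\ge1$ be integers. There are a pool of at most $11\,q\,m^{R+1}$ points in dimension $q(5m+1)$ and a family of labelings of margin $2^{-50mR}/\sqrt q$ on which every randomized algorithm needs at least $qRm^2/40$ cut and label queries.
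\end{theorem}

The proof is in the Appendix. We describe the idea for $q=1$. The coordinates form $m$ blocks. There are $Rm$ dates, and at each date a hidden block receives a signal, whose size decays geometrically with time. For each date and each block, the pool contains a constraint saying that this block does not receive this signal. The sum of all the signals is known, so a query point cannot satisfy all the constraints of the current date. The oracle thus always has a cut that excludes a single candidate.

Two devices make this work. First, a three-term filter isolates one date from all earlier and later ones, although consecutive signals differ only by a constant factor. This prevents binary search over dates, and it is the source of the optimal dependence on the margin. Second, a constraint written for a wrong history of its block is masked, so that its label is positive. This prevents label queries from looking ahead.

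For bounded dimension, small pools or large margins, the classical bisection argument is enough.

\begin{proposition}\label{prop:bisect}
Let $q,k\ge1$ be integers with $2q\le d$, $q(2^k-1)\le N$ and $\gamma\le2^{-k}/\sqrt q$. Then $Q(d,N,\gamma)\ge qk/6$.
\end{proposition}

\begin{proof}
Take $q$ orthogonal planes. In each, place unit vectors at the angles $\theta_i=\pi i/2^k$ for $1\le i<2^k$. Independently in each plane, draw $\ell$ uniformly from $\{0,\dots,2^k-1\}$ and give $w^*$ the component $(\sin\psi,-\cos\psi)$, where $\psi=\pi(\ell+\frac12)/2^k$. The inner products $\sin(\psi-\theta_i)$ are positive exactly for $i\le\ell$, and their absolute values are at least $2^{-k}$. The margin is therefore at least $2^{-k}/\sqrt q$.

The $qk$ labels met by the binary searches for the values $\ell$ are independent fair coins. On a cut query, the oracle follows these searches in order and returns the first misclassified point that it meets. If there is none, all coins are revealed and it gives any valid answer. On a label query, it follows the relevant search until the label is determined. Each newly revealed coin ends the answer with probability at least $1/2$, so $Q$ queries reveal at most $2Q$ coins on average.

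If some coin remains hidden, the output is correct with probability at most $1/2$. Hence all coins must be revealed with probability at least $1/3$, and $2Q\ge qk/3$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}\label{sec:assemble}

Asking for every label takes $N$ queries. Together with Propositions~\ref{prop:cg} and~\ref{prop:helly} and the inequality $d\lambda\ge1$, this gives the upper bound.

For the lower bound, note that $Q\ge1$, as a single point with unknown label shows. Put
\[
T\doteq M/d=\min\{N/d,\ \lambda,\ d\log N/\log d\}.
\]

\emph{Case 1: $d<120$.} Let $k=\lfloor\log\min\{N,1/\gamma\}\rfloor$. Then $M=O(k+1)$, and Proposition~\ref{prop:bisect} with $q=1$ gives $Q\ge\max\{1,k/6\}$.

\emph{Case 2: $T<4000$.} Let $q=\min\{N,\lfloor d/2\rfloor,\lfloor1/(4\gamma^2)\rfloor\}$. Since $M\le\min\{N,4000d,2/\gamma^2\}$, we have $M=O(q+1)$. Proposition~\ref{prop:bisect} with $k=1$ gives $Q\ge\max\{1,q/6\}$.

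\emph{Case 3: $d\ge120$ and $T\ge4000$.} We apply Theorem~\ref{th:pool} with
\begin{gather*}
m=\min\{\lfloor T/200\rfloor,\lfloor d/6\rfloor\},\qquad q=\lfloor d/(6m)\rfloor,\\
R=\max\{1,\lfloor T/(200d)\rfloor\}.
\end{gather*}
Then $m\ge20$ and $q\ge1$. The dimension $q(5m+1)$ is at most $d$, and we pad with zeros.

For either value of $R$ we have $50mR\le T/4\le\lambda/4$. Since $\lambda\ge2$, we also have $\gamma\sqrt d=(2^\lambda-1)^{-1/2}\le2^{-\lambda/4}$. The margin is thus at least $\gamma$.

If $R=1$, the size of the pool is at most $11(d/6)(T/200)\le dT\le N$. If $R\ge2$, it is at most $2d^{R+1}\le d^{2R}\le d^{T/d}\le N$.

Finally, $qm\ge d/12$. Moreover, either $m\ge T/400$, or $m\ge d/12$ and $R\ge T/(400d)$. In both cases $Rm\ge T/4800$. Hence $qRm^2/40=\Omega(dT)=\Omega(M)$.\qed

\subsection{Boolean Inputs with Three Ones}

The pools of Theorem~\ref{th:pool} are designed to resist label queries. With cuts alone, nearly quadratic behavior already occurs on a very plain pool. Let $X_k$ be the set of nonzero vectors of $\{0,1\}^d$ with at most $k$ ones. For fixed $k$, it has only $2^{O(d\log d)}$ linear labelings.

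\begin{theorem}\label{th:bool}
Suppose that only cut queries are allowed. On $X_2$, $O(d\log d)$ queries suffice. On $X_3$, $O(d^2)$ queries suffice, and every randomized algorithm needs $\Omega(d^2/\log d)$.
\end{theorem}

\begin{proof}
\emph{Upper bounds.} On $X_2$, the labels depend only on the signs of the coordinates of $w$ and on the order of their absolute values. Hence $g(\W)\ge1/(2^dd!)$, which bounds $\Psi$ from below in the proof of Proposition~\ref{prop:cg}. This is the volume argument for sorting of Kahn and Linial~\cite{KL91}.

On $X_3$, take a vertex $w$ of the polyhedron $\{w:y_n\ip{w}{x_n}\ge1,\ n\in[N]\}$, which exists because the pool spans $\R^d$. Cramer's rule and Hadamard's inequality give $|w_i|\le2^d$. The margin is thus at least $2^{-d}/\sqrt{3d}$, and Proposition~\ref{prop:cg} applies.

\emph{A hard system.} Let $d\ge384$. Let $m=2^\ell\ge32$ be the largest power of two with $12m\le d$, and let $k=\lfloor m/(2\ell)\rfloor\ge3$. On variables $u_1,\dots,u_m$ and $a_1,\dots,a_{k+1}$, consider the system
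\begin{equation}\label{eq:base}
a_{k+1}>0,\quad a_s>m\,a_{s+1}\ (s\le k),\quad\sum_{j\le m}u_j>\sum_{s\le k}a_s .
\end{equation}
To an injection $\pi:[k]\to[m]$ associate the target with $a_s=2(2m)^{k+1-s}$, $u_{\pi(s)}=a_s-1/(2k)$, and $u_j=1$ for the other $j$. It satisfies~\eqref{eq:base}. For each $s\le k$ it also satisfies
\begin{equation}\label{eq:cuts}
u_{\pi(s)}<a_s,\qquad u_j<a_{s+1}\quad(j\notin\pi([s])).
\end{equation}

If a query violates~\eqref{eq:base}, the oracle returns the first violated inequality. Otherwise it runs through $s=1,\dots,k$, having already checked that $u_{\pi(r)}<a_r$ for $r<s$. The remaining $u_j$ then sum to more than $a_s>ma_{s+1}$, so the largest of them has $u_j>a_{s+1}$. The oracle tests ``$\pi(s)=j$?''. On failure it returns $u_j<a_{s+1}$. On success it returns $u_j<a_s$ if that is violated, and it moves on otherwise. After $k$ successes it knows $\pi$ and gives any valid answer.

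There are at least $(m/2)^k$ injections. By Lemma~\ref{lem:guess}, more than $km/20-1=\Omega(d^2/\log d)$ queries are needed. It remains to express these inequalities by points of $X_3$.

\emph{Three variables per inequality.} Replace $a_s>ma_{s+1}$ by
\[
c_i'>c_i,\qquad c_{i+1}>c_i+c_i'\qquad(0\le i<\ell),
\]
where $c_0=a_{s+1}$, $c_\ell=a_s$, and the other variables are new for each $s$. Replace the last inequality of~\eqref{eq:base} by
\[
p_j<p_{j-1}+u_j,\qquad r_s>r_{s-1}+a_s,\qquad p_m>r_k,
\]
for $2\le j\le m$ and $2\le s\le k$, where $p_1=u_1$ and $r_1=a_1$. The new system implies~\eqref{eq:base}, and every solution of~\eqref{eq:base} extends to it. There are now at most $4m$ variables.

\emph{Boolean coefficients.} For each variable $v$, add variables $v^+$ and $v^-$ with target values $-v+\varepsilon$ and $-v-\varepsilon$. Add the inequalities $v+v^+>0$ and $v+v^-<0$ to those that the oracle checks first. Then rewrite the system and~\eqref{eq:cuts} as follows:
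\begin{align*}
v_1>v_2&\ \longrightarrow\ v_1+v_2^->0,\\
v_1+v_2>v_3&\ \longrightarrow\ v_1+v_2+v_3^->0,\\
v_1+v_2<v_3&\ \longrightarrow\ v_1+v_2+v_3^+<0.
\end{align*}
Given the added inequalities, each right side implies its left side. A query that violates a left side therefore misclassifies the corresponding point of $X_3$. For small $\varepsilon>0$, each target satisfies the right side whenever it satisfies the left side. We have used at most $12m\le d$ coordinates. A small perturbation of each target gives every point of $X_3$ a nonzero inner product and preserves all these strict inequalities.
\end{proof}

\section{Conclusion and Future Directions}

Up to constants, three strategies cover the worst case of learning with cuts and labels: label the whole pool, follow the center of gravity, or combine halving with Helly's theorem. The second can be run as a compression scheme of size $8d$. This confirms the choice of the center of gravity in~\cite{LR15}, and it identifies exactly when a different strategy is better.

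Several questions remain. Theorem~\ref{th:main} counts queries and says nothing about running time; the algorithm of Proposition~\ref{prop:helly} enumerates labelings. Theorem~\ref{th:bool} leaves a factor $\log d$, and its lower bound does not cover label queries. Finally, our result concerns the worst pool. It would be useful to have a geometric quantity that gives the complexity of each individual pool.

\appendix

This appendix proves Theorem~\ref{th:pool}. We define the targets and the pool for $q=1$, compute the labels and the margin, and show that an uninformative cut is always available. The last part builds the oracle for any $q$.

\subsection{Preliminaries}

\subsubsection*{The filter}
Let $\kappa_4=2$, $\kappa_8=-5$ and $\kappa_{16}=2$. The index $b$ always ranges over $\{4,8,16\}$. For an integer $k$, define
\[
\varphi(k)\doteq\sum_b\kappa_b\,b^{-k}=4^{-k}\,(2\cdot2^{-k}-1)(2^{-k}-2).
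\]
We have $\varphi(1)=0$, and $\varphi(k)\le2\cdot4^{-k}$ for $k\ge2$. The factorization then gives
\begin{equation}\label{eq:filter}
\varphi(0)=-1,\quad\varphi(k)\ge0\ \ (k\ne0),\quad\sum_{k\ge1}\varphi(k)\le\frac16 .
\end{equation}

\subsubsection*{Dates and words}
Set $\eta\doteq16^{-4m}$ and $\delta\doteq1/(100m)$. The \emph{dates} are the integers
\[
t(r,s)\doteq2m(r-1)+s,\qquad r\in[R],\ s\in[m].
\]
We call $r$ the \emph{round} of the date. A \emph{word} is a sequence $h=(s_1,\dots,s_r)\in[m]^r$ with $0\le r\le R$. It selects one date in each of the first $r$ rounds. We write $hs$ for $h$ followed by the letter $s$, and we put
\[
P_b(h)\doteq\sum_{i\le r}b^{-t(i,s_i)},\qquad c(h)\doteq\sum_{i\le r}s_i\,\eta^i .
\]

\subsubsection*{Targets}
A vector $w\in\R^{5m+1}$ has a coordinate $z$ and, for each block $j\in[m]$, five coordinates $u_{j,4}$, $u_{j,8}$, $u_{j,16}$, $\xi_j$, $\zeta_j$.

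The hidden object is a map $\pi$ from dates to blocks that is a bijection on each round. We say that $\pi(t)$ \emph{owns} $t$. The dates owned by block $j$ form a word $\omega_j\in[m]^R$. The target $w^\pi$ is given by
\[
z=1,\quad u_{j,b}=P_b(\omega_j),\quad\xi_j=c(\omega_j),\quad\zeta_j=c(\omega_j)^2 .
\]

\subsubsection*{The pool}
We identify a point $x$ with the linear form $w\mapsto\ip{w}{x}$. For a block $j$, a word $h$ of length $r$ and a date $t$, define the auxiliary forms
\begin{align*}
D^b_{j,h,t}&\doteq b^{\,t}\big(u_{j,b}-P_b(h)\,z\big),\\
\Lambda_{j,h,t}&\doteq\textstyle\sum_b\kappa_b\,D^b_{j,h,t},\\
G_{j,h}&\doteq\eta^{-2r-1}\big(\zeta_j-2c(h)\,\xi_j+c(h)^2z\big),
\end{align*}
except that $G_{j,h}\doteq0$ for the empty word. The mask $G$ uses the standard lifting to a parabola.

The pool consists of the following forms.
\begin{itemize}
\item The form $z$.
\item For each date $t$, with $t'$ ranging over dates,
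\[
F_t\doteq-\frac z2-\sum_b\kappa_b\,b^{\,t}\Big(\sum_ju_{j,b}-z\sum_{t'<t}b^{-t'}\Big).
\]
\item For each block $j$ and each nonempty word $h=h's$ of length $r$, the five forms
\begin{align*}
E_{j,h}&\doteq\delta z-G_{j,h},\\
U^b_{j,h}&\doteq\operatorname{sign}(\kappa_b)\,D^b_{j,h,t(r,m)}+G_{j,h}+\delta z,\\
K_{j,h}&\doteq\Lambda_{j,h',t(r,s)}+G_{j,h'}+\delta z .
\end{align*}
\end{itemize}
The pool does not depend on $\pi$. Its size is at most $1+Rm+10m^{R+1}\le11m^{R+1}$.

\subsection{Labels and Margin}

In this part all forms are evaluated at $w^\pi$.

\begin{lemma}[Masks]\label{lem:mask}
Let $h$ have length $r$. If $h$ is a prefix of $\omega_j$, then $0\le G_{j,h}\le\delta/2$. Otherwise, for every $b$ and every date $t\le2mr+m$,
\[
G_{j,h}\ge9\max\{1,|D^b_{j,h,t}|\}.
\]
\end{lemma}

\begin{proof}
The case $r=0$ is trivial. For $r\ge1$ we have $G_{j,h}=\eta^{-2r-1}(c(\omega_j)-c(h))^2$. If $h$ is a prefix, then $|c(\omega_j)-c(h)|\le2m\eta^{r+1}$, so $G_{j,h}\le4m^2\eta\le\delta/2$.

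Otherwise, let $i\le r$ be the first position at which $h$ and $\omega_j$ differ. Then $|c(\omega_j)-c(h)|\ge\eta^i-2m\eta^{i+1}\ge\eta^i/2$, so
\[
G_{j,h}\ge\tfrac14\,16^{8m(r-i)+4m}.
\]
The first $i-1$ terms cancel in $P_b(\omega_j)-P_b(h)$, so this difference has absolute value at most $b^{-2m(i-1)}$. Hence $|D^b_{j,h,t}|\le16^{2m(r-i)+3m}$. The claim follows from $16^m\ge36$.
\end{proof}

\begin{lemma}[Labels]\label{lem:labels}
Every form of the pool has absolute value at least $\delta/2$ at $w^\pi$. Moreover:
\begin{enumerate}
\item $z$, $F_t$ and $U^b_{j,h}$ are positive;
\item $E_{j,h}$ is positive if and only if $h$ is a prefix of $\omega_j$;
\item $K_{j,h}$ is negative if and only if $h$ is a prefix of $\omega_j$.
\end{enumerate}
\end{lemma}

\begin{proof}
Each date has exactly one owner, so $\sum_ju_{j,b}=\sum_{t'}b^{-t'}$. By~\eqref{eq:filter},
\[
F_t=-\tfrac12-\sum_{t'\ge t}\varphi(t'-t)\ge\tfrac13 .
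\]
The claims about $z$ are trivial, and those about $E_{j,h}$ follow from Lemma~\ref{lem:mask}.

Consider $U^b_{j,h}$. If $h$ is not a prefix of $\omega_j$, Lemma~\ref{lem:mask} gives $U^b_{j,h}\ge\delta$. If it is a prefix, only dates of later rounds contribute to $D^b_{j,h,t(r,m)}$. These dates exceed $t(r,m)$ by more than $m$, so $0\le D^b_{j,h,t(r,m)}\le4^{-m}\le\delta/2$. Thus $U^b_{j,h}\ge\delta/2$.

Consider $K_{j,h}$ with $h=h's$ and $t=t(r,s)$. If $h'$ is not a prefix of $\omega_j$, then Lemma~\ref{lem:mask} and $\sum_b|\kappa_b|=9$ give $K_{j,h}\ge\delta$. If $h'$ is a prefix, then
\[
\Lambda_{j,h',t}=\sum_{t'}\varphi(t'-t),
\]
where $t'$ ranges over the dates owned by $j$ in rounds $r,\dots,R$. If $j$ does not own $t$, all terms are nonnegative and $K_{j,h}\ge\delta$. If $j$ owns $t$, that is, if $h$ is a prefix, then $K_{j,h}\le-\frac56+\frac32\delta<-\frac12$.
\end{proof}

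We can now bound the margin. The $\ell_1$ norm of $w^\pi$ is at most
\[
1+\tfrac13+\tfrac17+\tfrac1{15}+4m^2\eta<2 .
\]
The coefficients of a mask have $\ell_1$ norm at most $2\eta^{-3R}=2\cdot2^{48mR}$. The remaining coefficients of any form of the pool have $\ell_1$ norm at most $1+9(m+1)16^{2mR}\le2^{48mR}$. By Lemma~\ref{lem:labels}, the margin is at least
\begin{equation}\label{eq:margin}
\frac{\delta/2}{2\cdot3\cdot2^{48mR}}=\frac{2^{-48mR}}{1200\,m}\ge2^{-50mR}.
\end{equation}

\subsection{An Uninformative Cut Always Exists}

Fix a date $t=t(r,s)$. Let $h_j$ be the prefix of $\omega_j$ that records the dates before $t$ owned by $j$. Its length is $r$ or $r-1$. We call the block \emph{served} in the first case and \emph{waiting} in the second.

Let $\mathcal F_t$ consist of $z$, $F_t$, the forms $E_{j,h_j}$ with $h_j$ nonempty, and the forms $U^b_{j,h_j}$ with $j$ served. This set is determined by the owners of the dates before $t$. By Lemma~\ref{lem:labels}, all of its members have label $+1$.

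\begin{lemma}\label{lem:cover}
Let $w\in\R^{5m+1}$ be any vector at which all forms of $\mathcal F_t$ are positive. Then $K_{j,h_js}(w)\le0$ for some waiting block $j$.
\end{lemma}

\begin{proof}
Rescale $w$ so that $z=1$, evaluate all forms at $w$, and suppose that the conclusion fails. For every $j$ we have $G_{j,h_j}<\delta$, because $E_{j,h_j}>0$ or $h_j$ is empty.

If $j$ is waiting, then $K_{j,h_js}>0$ gives $\Lambda_{j,h_j,t}>-2\delta$.

If $j$ is served, then $U^b_{j,h_j}>0$ gives
\[
\operatorname{sign}(\kappa_b)\,D^b_{j,h_j,t(r,m)}>-2\delta .
\]
Replacing $t(r,m)$ by $t$ multiplies the left side by $b^{\,t-t(r,m)}\in(0,1]$, which preserves the inequality. Hence $\Lambda_{j,h_j,t}>-18\delta$.

Summing over the blocks yields
\[
\sum_j\Lambda_{j,h_j,t}>-18m\delta>-\tfrac12 .
\]
On the other hand, each date before $t$ is recorded in exactly one $h_j$, so $\sum_jP_b(h_j)=\sum_{t'<t}b^{-t'}$. Therefore
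\[
\sum_j\Lambda_{j,h_j,t}=-\tfrac12-F_t<-\tfrac12 ,
\]
which is a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{th:pool}}

Place $q$ copies of the pool in orthogonal coordinate subspaces, each with its own hidden map, and concatenate the targets. The norm of the target is at most $2\sqrt q$, so the computation in~\eqref{eq:margin} gives margin $2^{-50mR}/\sqrt q$. Together, the hidden maps form one map on $\nu=qRm$ positions. The number of such maps is $(m!)^{qR}\ge(m/e)^\nu$.

\emph{Label queries.} The labels of $z$, $F_t$ and $U^b_{j,h}$ need no test. For $E_{j,h}$ or $K_{j,h}$ with $h=(s_1,\dots,s_r)$, the oracle tests ``$\pi(t(i,s_i))=j$?'' for $i=1,\dots,r$ and stops at the first failure. This decides whether $h$ is a prefix of $\omega_j$, and Lemma~\ref{lem:labels} gives the label.

\emph{Cut queries.} Given $w$, the oracle goes through the copies in order, and through the dates of each copy in increasing order. On reaching $t=t(r,s)$, it has confirmed the owners of all earlier dates, so it knows $\mathcal F_t$. It then acts as follows.
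\begin{enumerate}
\item If some form of $\mathcal F_t$ is not positive at $w$, it returns the first such form, with label $+1$.
\item Otherwise it takes the first waiting block $j$ with $K_{j,h_js}(w)\le0$, which exists by Lemma~\ref{lem:cover}, and tests ``$\pi(t)=j$?''.
\item If the test fails, $h_js$ is not a prefix of $\omega_j$. The form $K_{j,h_js}$ then has label $+1$, and the oracle returns it.
\item If the test succeeds, it moves to the next date.
\end{enumerate}
After a success at every date of every copy, the oracle knows the labeling. It then returns the first misclassified point, or accepts if there is none.

All answers are valid, each query causes at most one failed test, and acceptance requires a success at every position. By Lemma~\ref{lem:guess}, the number of queries exceeds
\[
\frac{\nu m}{20}-1\ge\frac{qRm^2}{40}.
\]
This proves Theorem~\ref{th:pool}.\qed

\end{document}
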